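# Codes on Graphs: Group State Spaces for Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear code over a prime field $\mathbb F_p$ is also a group code, so it may be realized on a given graph with finite abelian groups such as $\mathbb Z_{p^2}$ as state spaces. This paper asks whether anything can be gained in this way. The principal results are:

- a binary linear code that has a four-state group realization on a toroidal graph, but no four-state linear realization on that graph;
- similar nonplanar examples for every $p$, with a gap that grows exponentially under direct powers;
- minimal group realizations that are neither observable nor controllable;
- a proof that on a planar graph, a group realization of a linear code whose state spaces have no element of order $p^3$ can be made linear without enlarging any state space or constraint code.

The last result rests on a lifting theorem for planar linear realizations. For arbitrary finite abelian state groups, we show that there is no gain in state space size on tail-biting trellises, or when $p$ is large relative to the graph and the state dimensions. On planar graphs we obtain a weaker bound.

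## 1 Introduction

The theories of linear and group realizations have been developed side by side [8, 10]. In [9], Forney derives their common foundations from elementary group theory alone. Every linear realization is a group realization, which raises a basic question: *can a linear code have a group realization that no linear realization on the same graph can match?*

On a cycle-free graph it cannot, since the state space theorem identifies the minimal state spaces with subquotients of the code. On a single cycle, Calderbank, Forney and Vardy [3] found an eight-state group trellis for the hexacode that has no $\mathbb F_4$-linear counterpart. However, linearity over $\mathbb F_4$ is a stronger requirement than additivity. Over a prime field the two coincide, so any gain must come from state spaces such as $\mathbb Z_4$ that are not vector spaces at all.

There are reasons to expect no such gain. An observable group realization of a linear code is easily made linear. Forney and Gluesing-Luerssen [10] show that unobservable or uncontrollable linear realizations are reducible, and their introduction asserts the same for group realizations. In network coding, a scalar linear solution over a commutative ring of size $p^k$ always yields a $k$-dimensional linear solution over $\mathbb F_p$ [5].

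We show that the answer depends on the topology of the graph. For binary codes and state spaces built from $\mathbb Z_2$ and $\mathbb Z_4$, it is as follows:

- (**Plane**) There is never a gain.
- (**Torus**) There can be a gain, and it requires giving up both observability and controllability.

Thus the reducibility theorem of [10] does not extend to the class of group realizations.

In Section 2, we describe realizations by matrix-valued flows. This tool adapts the tail-biting BCJR construction of Nori and Shankar [14] (see also [12]).

In Section 3, we prove that a symbol-free linear realization on a planar graph lifts, together with all its valid configurations, to any local ring with the given residue field. In Section 4, we deduce the planar linearization theorem, and also treat tail-biting trellises and large primes.

Section 5 constructs the separating codes from a configuration of Lazarson [13], which for $p=2$ is the Fano plane. It is well known that such configurations do not lift modulo $p^2$. This fact has been used to construct nonliftable schemes [1] and nonliftable commuting matrices [6], and the Fano plane also underlies the insufficiency of linear network coding [7]. Our task is to turn nonliftability into a lower bound on *all* linear realizations of a code whose symbols lie in $\mathbb F_p$.

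## 2 Realizations and flows

### 2.1 Linear and group realizations

We fix a prime $p$. Except in Section 3, "linear" means $\mathbb F_p$-linear.

A *realization* on a finite connected loopless graph $\mathcal G=(V,E)$ consists of:

- symbol alphabets $\mathcal A_v=\mathbb F_p^{n_v}$, possibly trivial;
- state spaces $\mathcal S_e$;
- constraint codes $\mathcal C_v\subseteq\mathcal A_v\times\prod_{e\ni v}\mathcal S_e$.

A configuration $(\mathbf a,\mathbf s)$ is *valid* if it satisfies every constraint. The realized code $\mathcal C$ is the set of symbol parts $\mathbf a$ of valid configurations.

In a *group realization* the state spaces are finite abelian groups and the constraint codes are subgroups, so $\mathcal C$ is a linear code. The realization is *linear* if $p$ annihilates every state space. It is *observable* if each codeword comes from only one valid configuration. It is *controllable* if and only if its dual realization is observable [9, Section 4.3].

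In comparing realizations, we always keep the graph and the placement of the symbols fixed. A group realization is *linearizable* if some linear realization of the same code has no larger state space on any edge. It is *minimal* if no group realization of the same code has a smaller state space on some edge and no larger one on any other.

**Lemma (observable or controllable ⇒ linearizable).** An observable or controllable group realization of a linear code is linearizable.

*Proof:* In the observable case, the group of valid configurations is isomorphic to $\mathcal C$, so $p$ annihilates it. Replace each state space and constraint code by the corresponding projection of this group. In the controllable case, do this to the dual realization and dualize again. ∎

### 2.2 Flows

Orient the edges arbitrarily. For a family $\Phi=(\Phi_e)$ with values in an abelian group, $\operatorname{div}_v\Phi$ is the sum over the edges leaving $v$ minus the sum over those entering $v$. A *circulation* is a family whose divergence vanishes everywhere.

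Let $\mathbf h$ be a symbol configuration and let $\xi_e:\mathcal S_e\to\mathbb Q/\mathbb Z$ be characters. We call $(\mathbf h,\xi)$ *dual-valid* if
$$
\operatorname{div}_v\big(\xi_e(s_e)\big)=h_v\cdot a_v/p
\qquad\text{for all } v \text{ and all }(a_v,(s_e))\in\mathcal C_v .
$$
The normal realization duality theorem [8, 9] says that $\mathbf h$ is part of a dual-valid configuration if and only if $\mathbf h\in\mathcal C^\perp$.

Let the $k$ rows of $G$ lie in $\mathcal C$ and the $l$ rows of $H$ lie in $\mathcal C^\perp$. Write $G_v,H_v$ for their columns at $v$. A *flow* for $(G,H)$ is a family $\Phi_e\in(\mathbb Q/\mathbb Z)^{k\times l}$ such that
$$
\operatorname{div}_v\Phi=G_vH_v^{T}/p .
$$
We write $\Phi_v$ for the concatenated matrix $[\,G_v/p\mid\Phi_e:e\ni v\,]$, and $\langle M\rangle$ for the group generated by the rows of a matrix $M$.

**Lemma (flows).**

(a) In a group realization of $\mathcal C$, extend the rows of $G$ to valid configurations with states $s^i$, and the rows of $H$ to dual-valid configurations with characters $\xi^j$. Then $\Phi_e=(\xi^j_e(s^i_e))_{i,j}$ is a flow. The groups $\langle\Phi_e\rangle$ and $\langle\Phi_v\rangle$ are subquotients of $\mathcal S_e$ and $\mathcal C_v$, respectively.

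(b) If the rows of $G$ and $H$ span $\mathcal C$ and $\mathcal C^\perp$, then every flow yields a group realization of $\mathcal C$ with state spaces $\langle\Phi_e\rangle$ and constraint codes $\langle\Phi_v\rangle$.

*Proof:* (a) The divergence condition follows from dual-validity. The rows of $\Phi_e$ are images of elements of $\mathcal S_e$ under the homomorphism $(\xi_e^j)_j$, and similarly for $\Phi_v$.

(b) We identify a symbol $a_v$ with $a_v/p$. A valid configuration is given by row vectors $\lambda_v\in\mathbb Z^k$ such that $\lambda_u\Phi_e=\lambda_v\Phi_e$ on each edge $e=uv$, and its symbols are $a_v=\lambda_vG_v$. Constant $\lambda$ gives every codeword. Conversely,
$$
\sum_v a_vH_v^T/p=\sum_v\lambda_v\operatorname{div}_v\Phi=0,
$$
because the two contributions of each edge cancel. Hence $\mathbf a\in\mathcal C$. ∎

If $p\Phi=0$, then the realization in (b) is linear. Thus to linearize a realization, it suffices to subtract from its flow a circulation that leaves only $p$-torsion entries and enlarges no row group.

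## 3 Lifting on planar graphs

In this section $O$ is a commutative local ring with an arbitrary residue field $\mathbb F$, and all modules are finitely generated. A tilde marks an object over $O$ whose reduction is the same object without the tilde. We use repeatedly that vectors in a free $O$-module form a basis if and only if their reductions do.

### 3.1 Aligned chains

A basis is *adapted* to a family of submodules if each member is spanned by a subset of the basis. A *chain* in a free module $\tilde X$ is a nested family of submodules, including $0$ and $\tilde X$, that has an adapted basis. The members of a chain are distinguished by their reductions and are ordered in the same way.

Two chains are *aligned* if they have a common adapted basis. Over a field any two chains are aligned, by the Bruhat decomposition.

**Lemma (refinement).** Let $\tilde{\mathcal L}$ and $\tilde{\mathcal B}$ be aligned chains in $\tilde X$. Every chain in $X$ that contains $\mathcal L$ lifts to a chain that contains $\tilde{\mathcal L}$ and is aligned with $\tilde{\mathcal B}$.

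*Proof:* It suffices to insert one subspace $U$ between consecutive members $L'\subset L''$ of $\mathcal L$. Take a common adapted basis, and let $\tilde Y$ be spanned by its vectors in $\tilde L''\setminus\tilde L'$. Then $U=L'\oplus(U\cap Y)$.

Choose a basis of $Y$ adapted to $U\cap Y$ and to all $B\cap Y$ with $B\in\mathcal B$. Lift each of its vectors into $\tilde B\cap\tilde Y$, where $B$ is the least member of $\mathcal B$ containing that vector. This is possible because $\tilde B\cap\tilde Y$ is spanned by vectors of the original basis, and so reduces onto $B\cap Y$.

The lifts form a basis of $\tilde Y$ adapted to every $\tilde B\cap\tilde Y$. Substituting them for the original basis vectors of $\tilde Y$ gives a basis that is still adapted to both chains. Let $\tilde U$ be spanned by $\tilde L'$ and the lifts of the chosen vectors in $U\cap Y$. ∎

### 3.2 Zigzags

A *zigzag* is a sequence of vector spaces $X_0,\dots,X_T$ with a linear map, or *arrow*, in one direction or the other between each consecutive pair. We assume that every arrow is injective or surjective. A *trajectory* is a family of vectors $x_t\in X_t$ compatible with all arrows. A *dual trajectory* is a compatible family of linear functionals.

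By Gabriel's theorem for type $A$ quivers [11, 4], there are bases in which each arrow sends some basis vectors to distinct basis vectors and the rest to zero. Fix such bases. The *standard lift* consists of the free $O$-modules on these bases, with the same arrows.

The conditions that define trajectories and dual trajectories now say only that certain coordinates are equal and that others vanish. Applying a set-theoretic section $\mathbb F\to O$ with $0\mapsto0$ to all coordinates, we see that *every trajectory and every dual trajectory lifts*.

**Lemma (zigzag lifting).** Let each $X_t$ carry a chain $\mathcal L_t$. For each arrow $\varphi$, let $L_0\subseteq\dots\subseteq L_r$ be members of the chain in its source, and $L'_0\subseteq\dots\subseteq L'_r$ members of the chain in its target, such that
$$
L_j=\varphi^{-1}(L_j')\ \text{ if }\varphi\text{ is injective},\qquad
L'_j=\varphi(L_j)\ \text{ if }\varphi\text{ is surjective}.
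$$
Then the chains $\mathcal L_t$ lift to chains in the standard lift so that $\tilde\varphi(\tilde L_j)\subseteq\tilde L'_j$ for all $\varphi$ and $j$.

*Proof:* We define reference chains forward in time; these are the right filtrations of [4]. Put $\tilde{\mathcal B}_0=\{0,\tilde X_0\}$. Let $\tilde{\mathcal B}_{t+1}$ consist of $0$, $\tilde X_{t+1}$, and the images or preimages of the members of $\tilde{\mathcal B}_t$, according to the direction of the arrow. All these submodules are spanned by standard basis vectors.

We construct $\tilde{\mathcal L}_t$ *backward* in time, keeping it aligned with $\tilde{\mathcal B}_t$. The refinement lemma gives $\tilde{\mathcal L}_T$. Given $\tilde{\mathcal L}_{t+1}$, it suffices to lift the members of $\mathcal L_t$ that belong to the arrow $\varphi$ between $X_t$ and $X_{t+1}$, since refinement then supplies the others.

Suppose first that $\varphi$ injects $X_t$ into $X_{t+1}$, or maps $X_{t+1}$ onto $X_t$. Then the image, respectively kernel, of $\tilde\varphi$ belongs to $\tilde{\mathcal B}_{t+1}$. A basis adapted to $\tilde{\mathcal L}_{t+1}$ and $\tilde{\mathcal B}_{t+1}$ therefore induces a basis of $\tilde X_t$. This basis is adapted to $\tilde{\mathcal B}_t$ and to the preimages, respectively images, of the members of $\tilde{\mathcal L}_{t+1}$. By hypothesis, these include lifts of the required subspaces.

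In the other two cases, the standard bases give a splitting $\tilde X_t=\tilde X_{t+1}\oplus\tilde Y$, and $\tilde\varphi$ is the inclusion or the projection. Each member of $\tilde{\mathcal B}_t$ is the direct sum of a member of $\tilde{\mathcal B}_{t+1}$ and a coordinate submodule of $\tilde Y$. Hence a common adapted basis in $\tilde X_{t+1}$, together with the standard basis of $\tilde Y$, is adapted to $\tilde{\mathcal B}_t$.

- If $\varphi$ is the inclusion, then the $\tilde L_j$, with $0$ and $\tilde X_t$, form a chain aligned with $\tilde{\mathcal B}_t$. For $j=r,\dots,0$, use refinement to insert a lift of $L'_j$ above $\tilde L_j$ and below the previously inserted $\tilde L'_{j+1},\dots,\tilde L'_r$. Then drop the term $\tilde L_j$.
- If $\varphi$ is the projection, start instead from the submodules $\tilde M_j=\tilde L'_j\oplus\tilde Y$. For $j=0,\dots,r$, insert a lift of $L_j$ below $\tilde M_j$ and above the previously inserted $\tilde L_0,\dots,\tilde L_{j-1}$. Then drop the term $\tilde M_j$.

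Each step preserves alignment and gives the required inclusion. ∎

### 3.3 The planar lifting theorem

Consider an $\mathbb F$-linear realization without symbols, with state spaces $S_e$ and constraint codes $K_v$. A family of linear functionals $\xi_e$ on the spaces $S_e$ is *balanced* if $\operatorname{div}_v(\xi_e(s_e))=0$ for all $v$ and all $(s_e)\in K_v$. The same definition applies over $O$.

**Theorem (planar lifting).** If the graph is planar, then there are free modules $\tilde S_e$ and direct summands $\tilde K_v\subseteq\bigoplus_{e\ni v}\tilde S_e$, reducing to $S_e$ and $K_v$, such that every valid configuration lifts to a valid configuration and every balanced family lifts to a balanced family.

*Proof:* We may assume that the graph is simple. Indeed, an edge may be subdivided by an equality constraint, whose lift is an isomorphism constraint that identifies the two halves. Draw the graph with straight edges and with vertices at distinct heights. Orient the edges upward, which only changes signs in the balanced families.

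A horizontal line that avoids the vertices meets an ordered list of edges. Associate with the line the direct sum of their state spaces. When the line passes a vertex $v$, a consecutive run of incoming edges is replaced by a consecutive run of outgoing edges; either run may be empty. Let $I$ and $J$ be the sums of the state spaces in these runs, and let $A$ and $B$ be the sums to their left and right. Between the two horizontal lines we insert
$$
A\oplus I\oplus B\ \hookleftarrow\ A\oplus (K_v)_{|I}\oplus B\ \twoheadleftarrow\ A\oplus K_v\oplus B\ \twoheadrightarrow\ A\oplus (K_v)_{|J}\oplus B\ \hookrightarrow\ A\oplus J\oplus B,
$$
where $(K_v)_{|I}$ and $(K_v)_{|J}$ are projections. The result is a zigzag whose trajectories are the valid configurations, and whose dual trajectories are the balanced families.

All of these lift to the standard lift. It remains to recover the individual edges inside that lift.

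Each $X_t$ is an ordered direct sum of blocks: one for each edge that appears in it, and possibly one middle block. When $I$ or $J$ is counted as a single block, every arrow is block diagonal. Thus the zigzag lifting lemma applies to the partial sums of blocks taken from the left. It also applies to the partial sums taken from the right. We apply it separately to each, in the *same* standard lift.

Let $\tilde L_j$ be the resulting lift of the sum of the first $j$ blocks of $X_t$, and let $\tilde R_j$ be the lift of the sum of the other blocks. Then $\tilde X_t=\tilde L_j\oplus\tilde R_j$, because this holds after reduction. Let $\Pi_j$ be the projection onto $\tilde L_j$ along $\tilde R_j$. Since the $\tilde L_j$ increase and the $\tilde R_j$ decrease, we have $\Pi_i\Pi_j=\Pi_{\min(i,j)}$. The idempotents $\Pi_j-\Pi_{j-1}$ therefore split $\tilde X_t$ into free modules that lift the blocks.

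Each arrow respects both the left and the right partial sums, so it is block diagonal over $O$. On an edge block that it leaves unchanged over $\mathbb F$, it is an isomorphism over $O$. Each edge occurs in a consecutive run of the spaces $X_t$, so these isomorphisms identify all lifts of $S_e$ with one module $\tilde S_e$.

The lifted block $\tilde K_v$ maps to $\tilde I\oplus\tilde J$. This map is injective after reduction, so it embeds $\tilde K_v$ as a direct summand. Trajectories and dual trajectories of the standard lift now give valid configurations and balanced families for $(\tilde S_e,\tilde K_v)$. ∎

For a family of matrices $Q_e$, write $Q_v=[\,Q_e:e\ni v\,]$.

**Corollary (lifting circulations).** Let $Q$ be a circulation of matrices over $\mathbb F_p$ on a planar graph, and let $n\ge1$. Then $Q$ lifts to a circulation $\tilde Q$ over $\mathbb Z_{p^n}$ such that, for every $x\in E\cup V$, the matrix $\tilde Q_x$ is a product of two matrices with inner dimension $\operatorname{rank}Q_x$.

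*Proof:* Apply the theorem with $S_e=\langle Q_e\rangle$ and $K_v=\langle Q_v\rangle$. The $i$th rows form a valid configuration $s^i$, and the $j$th coordinate functionals form a balanced family $\xi^j$. Lift these and put $\tilde Q_e=(\tilde\xi^j_e(\tilde s^i_e))_{i,j}$. This is a circulation, and $\tilde Q_e$ and $\tilde Q_v$ factor through the free modules $\tilde S_e$ and $\tilde K_v$. ∎

**Remark on Tanner graphs.** Apply the theorem to a planar Tanner graph, with $O$ the localization of $\mathbb Z$ at $p$. The lifted variable constraints have rank one, and the lifted checks have corank one, all with unit coefficients. They define a lifted parity-check matrix with the same zero pattern, and every solution lifts. Clearing denominators by an integer congruent to $1$ modulo $p$, we find that *every matrix over $\mathbb F_p$ with a planar Tanner graph is the reduction of an integer matrix with the same zero pattern and the same rank.*

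## 4 Linearization

In each proof of this section we start from the flow $\Phi$ of the given group realization, with $G$ and $H$ spanning $\mathcal C$ and $\mathcal C^\perp$. We replace $\Phi$ by its $p$-primary part, which is again a flow.

### 4.1 Planar graphs

If the $p$-primary part of a finite abelian group $S$ is $\prod_i\mathbb Z_{p^{n_i}}$ with all $n_i\ge1$, define
$$
\omega(S)=\sum_i2^{\,n_i-1}.
$$
Passing to a subquotient cannot increase any term of the sorted list of exponents, so it cannot increase $\omega$. If $S$ has no element of order $p^3$, then $\omega(S)=\sum_in_i$, and so $p^{\omega(S)}\le|S|$.

**Theorem (planar linearization).** Suppose that a linear code has a group realization $(\mathcal S_e,\mathcal C_v)$ on a planar graph. Then it has a linear realization $(\mathcal S'_e,\mathcal C'_v)$ on that graph with
$$
\dim\mathcal S'_e\le\omega(\mathcal S_e),\qquad\dim\mathcal C'_v\le\omega(\mathcal C_v)
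$$
for all $e$ and $v$. In particular, if no $\mathcal S_e$ has an element of order $p^3$, then no state space or constraint code becomes larger.

*Proof:* Suppose that $p^n\Phi=0$ with $n\ge2$, and write $p^{n-1}\Phi=Q/p$. Since $p$ annihilates the divergence of $\Phi$, the family $Q$ is a circulation over $\mathbb F_p$. Let $\tilde Q$ be its lift from the corollary. Then $\Phi-\tilde Q/p^n$ is a flow annihilated by $p^{n-1}$. We claim that this replacement increases no $\omega(\langle\Phi_x\rangle)$, $x\in E\cup V$.

Put $a=\operatorname{rank}Q_x$. If $x$ is a vertex, pad $Q_x$ and $\tilde Q_x$ with zero symbol columns. The Smith normal form gives integer matrices $U,W$ with inner dimension $a$ such that
$$
\Phi_x=UW/p^n+\Phi'_x,\qquad p^{n-1}\Phi'_x=0,\qquad
\langle\Phi_x\rangle\cong\mathbb Z_{p^n}^{\,a}\times\langle\Phi'_x\rangle .
$$
We also have $\tilde Q_x=U'W'$ with inner dimension $a$. Both products reduce to full-rank factorizations of $Q_x$. After a change of inner basis, we may therefore assume that $U'\equiv U$ and $W'\equiv W\pmod p$. Then
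$$
\Phi_x-\frac{\tilde Q_x}{p^n}
=\frac1{p^{n-1}}\left(\frac{U-U'}p\,W+U'\,\frac{W-W'}p\right)+\Phi'_x .
$$
The row group of this matrix is a subquotient of $\mathbb Z_{p^{n-1}}^{\,2a}\times\langle\Phi'_x\rangle$. Since $2a\cdot2^{n-2}=a\cdot2^{n-1}$, the claim follows.

Repeat until $p\Phi=0$, and apply part (b) of the flow lemma. ∎

### 4.2 Tail-biting trellises

When the cycles are edge-disjoint, no restriction on the state groups is needed.

**Theorem (edge-disjoint cycles).** If no two cycles of $\mathcal G$ share an edge, then every group realization of a linear code on $\mathcal G$ is linearizable.

*Proof:* Orient each cycle consistently. The circulation $p\Phi$ vanishes off the cycles and is constant on each cycle, so we may treat one cycle at a time.

In suitable row and column bases, this constant equals $pP$, where
$$
P=\operatorname{diag}(p^{-n_1},\dots,p^{-n_a},0,\dots,0),\qquad n_i\ge2 .
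$$
Subtract $P$ around the cycle, leaving $\Phi_e-P=X_e/p$ with $X_e$ over $\mathbb F_p$. Let $r_e$ be the rank of $X_e$ after its first $a$ rows and columns are deleted. Then $\operatorname{rank}X_e\le2a+r_e$.

On the other hand, $p\langle\Phi_e\rangle$ has at least $p^a$ elements. The $p$-torsion subgroup of $\langle\Phi_e\rangle$ contains all rows after the first $a$. For $i\le a$, it also contains $p^{n_i-1}$ times row $i$, which is $1/p$ times the $i$th unit vector. It therefore has at least $p^{a+r_e}$ elements. Hence $|\langle\Phi_e\rangle|\ge p^{2a+r_e}\ge|\langle X_e/p\rangle|$. ∎

### 4.3 Large characteristic

The next result uses the transfer method of Ax and Kochen [2].

**Theorem (large characteristic).** For every graph $\mathcal G$ and integer $L\ge1$, there is a $p_0$ with the following property. If $p>p_0$, then every group realization of a linear code on $\mathcal G$ with all $|\mathcal S_e|\le p^L$ is linearizable.

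*Proof:* Write $\Phi_e=Z_e/p^L$, with $Z_e$ over $O=\mathbb Z_{p^L}$. We seek a $p$-torsion family with the same divergence and no larger row groups. This problem is unchanged by invertible row and column transformations common to all edges.

Apply the Smith normal form to the horizontal, and then to the vertical, concatenation of the $Z_e$. All but $L|E|$ rows and columns become zero, so we may fix the matrix size. With $\pi=p$, write
$$
Z_e=U_e\operatorname{diag}(\pi^{L-n_{e,i}})_i\,W_e,\qquad |\langle\Phi_e\rangle|=p^{\sum_in_{e,i}} .
$$

For each of the finitely many choices of the $n_{e,i}$, it suffices to prove the following first-order statement about $(O,\pi)$: if a family of this form has divergence divisible by $\pi^{L-1}$, then some family $\pi^{L-1}U'_eW'_e$ with inner dimensions $\sum_in_{e,i}$ has the same divergence.

The statement holds in $K[\pi]/(\pi^L)$ for every field $K$. Indeed, we may keep only the term of $Z_e$ of degree $L-1$, whose coefficient is a sum of $\sum_in_{e,i}$ products of a column and a row.

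A nonprincipal ultraproduct of the rings $\mathbb Z_{p^L}$ is a local ring with maximal ideal $(\pi)$, with $\pi^L=0\ne\pi^{L-1}$, and with a residue field $K$ of characteristic zero. By Cohen's structure theorem it contains a coefficient field, so it is $K[\pi]/(\pi^L)$. By Łoś's theorem, the statement can therefore fail for only finitely many $p$. ∎

## 5 Group realizations that cannot be linearized

### 5.1 A circulation that does not lift

Following [13], consider variables $a_0,\dots,a_p,b_0,\dots,b_p,c$ over $\mathbb F_p$, subject to the checks
$$
A_i:\ a_i+b_i-c=0,\qquad B_i:\ b_i-\sum_{j\ne i}a_j=0,\qquad\Gamma:\ \sum_ib_i=0 .
$$
Their Tanner graph $\mathcal T$ has $q=(p+1)(p+5)$ edges, which we orient from variables to checks. Let $\epsilon_e=\pm1$ be the coefficient on edge $e$. For $p=2$ we take all $\epsilon_e=1$.

In a solution the $a_i$ are arbitrary, $c=\sum_ia_i$, and $b_i=c-a_i$. A dependency $\sum\alpha_iA_i+\sum\beta_iB_i+\gamma\Gamma=0$ among the checks is characterized by
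$$
\sum_i\alpha_i=0,\qquad\beta_i=-\alpha_i-\gamma .
$$
Thus the solutions and the dependencies both form spaces of dimension $p+1$. Fix a basis of each.

For an edge $e$, let the column vector $u_e\in\mathbb F_p^{p+1}$ list the values of its variable in the basic solutions. Let $w_e$ be $\epsilon_e$ times the list of coefficients of its check in the basic dependencies. These vectors are nonzero, and $(u_ew_e^T)$ is a circulation.

At each variable, the vectors $w_e$ are *minimally dependent*. They sum to zero, so it suffices to find all but one of them independent. As linear forms on the dependencies, we may take any $p$ of the $\alpha_i$ at $c$, the forms $\alpha_i,\gamma$ at $b_i$, and the forms $\beta_i$ with $i\ne j$ at $a_j$.

**Lemma (nonliftability).** There are no lifts $\tilde u_e,\tilde w_e$ over $\mathbb Z_{p^2}$ for which $(\tilde u_e\tilde w_e^T)$ is a circulation.

*Proof:* Suppose that such lifts exist, and let $e,e'$ be two edges at one variable. By minimal dependence, some functional is $1$ on $\tilde w_e$ and vanishes on the other vectors $\tilde w$ at that variable, except possibly $\tilde w_{e'}$. Applying it to the circulation equation shows that $\tilde u_e$ is a multiple of $\tilde u_{e'}$, necessarily by a unit.

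Each variable thus has one vector $\tilde u$, up to units. Call these vectors $\tilde a_i,\tilde b_i,\tilde c$. At a check, the $w_e$ agree up to sign. Applying a functional that is a unit on their lifts gives a linear relation with unit coefficients among the vectors of the adjacent variables.

The $\tilde a_i$ form a basis, and we may rescale them so that $\tilde c=\sum_i\tilde a_i$. By $B_i$, the vector $\tilde b_i$ has no $\tilde a_i$ component. By $A_i$, it is then a unit multiple of $\tilde c-\tilde a_i$. Finally, $\Gamma$ gives
$$
\sum_i\kappa_i(\tilde c-\tilde a_i)=0
$$
with units $\kappa_i$. Hence $\kappa_j=\sum_i\kappa_i$ for every $j$. It follows that $p\kappa_j=0$, which is impossible in $\mathbb Z_{p^2}$. ∎

### 5.2 Tapped realizations

We now define a group realization $\mathcal R_N$ in which every state space is $\mathbb Z_{p^2}$. The variables of $\mathcal T$ become equality constraints, and its checks become the constraints $\sum_e\epsilon_es_e=0$ over $\mathbb Z_{p^2}$. These vertices carry no symbols.

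Each edge of $\mathcal T$ is subdivided by $N\ge2$ *taps* into a directed path of $N+1$ *segments*. A tap has an incoming state $s$, an outgoing state $s'$, and two symbols $x,y\in\mathbb F_p$, subject to
$$
x=s\bmod p,\qquad s'=s+py .
$$
Let $\mathcal T_N$ be the resulting graph, and let $\mathcal D_N$ be the linear code realized by $\mathcal R_N$.

**Example** (the binary case). For $p=2$, the variables and checks are the points and lines of the Fano plane. Thus $\mathcal T_N$ is a subdivided Heawood graph, which embeds in the torus.

Regard the points $P$ as the nonzero vectors of $\mathbb F_2^3$, and identify each line $\ell$ with the nonzero functional that vanishes on it. If $y_\ell$ is the sum of the $y$ symbols on the three paths into $\ell$, then the checks read
$$
\sum_{P\in\ell}s_P+2y_\ell=0\quad\text{in }\mathbb Z_4 .
$$
Reduction modulo $2$ shows that $s_P=\lambda(P)+2z_P$ for some functional $\lambda$, with $\lambda(P)$ read in $\{0,1\}$. The check at $\ell$ then says that $y_\ell+\sum_{P\in\ell}z_P$ is odd exactly when $\lambda\notin\{0,\ell\}$.

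The vectors $(\sum_{P\in\ell}z_P)_\ell$ form the Hamming code defined by $\sum_\ell y_\ell\,\ell=0$. Hence a suitable $z$ exists exactly when $\lambda=\sum_\ell y_\ell\,\ell$.

The code $\mathcal D_N$ therefore has a simple description. *The $y$ bits are arbitrary, and every $x$ bit on a path from $P$ is the parity of the $y$ bits on all paths into lines that miss $P$.* For $N=12$ this is a $(504,252)$ binary linear code, and $\mathcal R_{12}$ has four states on every edge. ∎

### 5.3 The separation theorem

We place the direct power $\mathcal D_N^m$ on $\mathcal T_N$ by giving each tap $m$ copies of its symbols. This code has a group realization with $p^{2m}$ states on every edge.

**Theorem (separation).** Let $p$ be any prime.

(a) If $N\ge12$, then every linear realization of $\mathcal D_N$ on $\mathcal T_N$ has a state space with at least $p^3$ elements.

(b) For every $\rho<2+1/(pq)$ there is an $N$ such that, for all $m\ge1$, every linear realization of $\mathcal D_N^m$ on $\mathcal T_N$ has average state dimension at least $\rho m$.

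*Proof:* We compare the flow of a linear realization with that of the group realization.

*Step 1: the two flows.* Consider an assignment of states in $\mathcal R_N$ that is constant modulo $p$ along each path and satisfies the constraints at the original vertices. Every such assignment extends to a valid configuration.

Write characters as $s\mapsto\eta s/p^2$. Dual-validity at a tap can be met, by a choice of its dual symbols, exactly when the two values of $\eta$ agree modulo $p$. At a variable it requires that the adjacent values of $\eta$ sum to zero. At a check it requires that they form a multiple of $(\epsilon_e)$.

Solutions modulo $p$ of these primal and dual conditions can be lifted separately at each original vertex. Fix lifts $\hat u_e,\hat w_e$ of $u_e,w_e$. We can then choose $p+1$ valid and $p+1$ dual-valid configurations whose values on the $N-1$ interior segments of path $e$ are the entries of $\hat u_e$ and $\hat w_e$, respectively.

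For each interior segment $\sigma$, add to each list the configuration with value $p$ on $\sigma$ and $0$ on all other segments. Let $f_\sigma$ be the unit vector of this new index, and pad the old vectors with zeros. On an interior segment $\sigma$ of path $e$, the resulting flow is
$$
\Phi_\sigma=\frac{(\hat u_e+pf_\sigma)(\hat w_e+pf_\sigma)^T}{p^2}
=\frac{\hat u_e\hat w_e^T}{p^2}+\frac{f_\sigma w_e^T+u_ef_\sigma^T}{p}.
$$

For $\mathcal D_N^m$ we take $m$ copies of both lists, which gives the flow $I_m\otimes\Phi$. A linear realization with state dimensions $n_\sigma$ gives a flow $Z/p$ for the same codewords and dual codewords, with $\operatorname{rank}Z_\sigma\le n_\sigma$.

The difference $I_m\otimes\Phi-Z/p$ is a circulation. It therefore has a constant value $\Psi_e$ along each path, and $\Psi$ is a circulation on $\mathcal T$. On interior segments we obtain
$$
Z_\sigma=\Delta_e+I_m\otimes(f_\sigma w_e^T+u_ef_\sigma^T),\qquad
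\frac{\Delta_e}p=I_m\otimes\frac{\hat u_e\hat w_e^T}{p^2}-\Psi_e, \tag{1}
$$
where $\Delta_e$ is a matrix over $\mathbb F_p$. Let $\delta_e$ be the rank of the bilinear form $\Delta_e$ on $(\mathbb F_p^m\otimes u_e^\perp)\times(\mathbb F_p^m\otimes w_e^\perp)$.

*Step 2: the ranks $\delta_e$ cannot all be small.* In this step we keep only the $p+1$ old indices in each copy. Define $\chi$ over $\mathbb F_p$ by $\operatorname{div}(\hat u\hat w^T)=p\chi$ on $\mathcal T$. By (1), $\operatorname{div}\Delta=I_m\otimes\chi$.

The family $\chi$ is not the divergence of any family of the form $u_ey_e^T+z_ew_e^T$. Otherwise $(\hat u_e-pz_e)(\hat w_e-py_e)^T$ would be a circulation, contrary to the nonliftability lemma. Hence some linear functional $\theta$ vanishes on all such divergences and satisfies $\theta(\chi)=1$.

Write $\theta(\operatorname{div}D)=\sum_e\theta_e(D_e)$. Then $\theta_e\in u_e^\perp\otimes w_e^\perp$, and here both factors have dimension $p$. Thus $\theta_e$ is a sum of at most $p$ functionals $D\mapsto g^TDh$ with $g\perp u_e$ and $h\perp w_e$.

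Applying $\theta$ to each of the $m\times m$ blocks of $\operatorname{div}\Delta$ gives
$$
\sum_e(\mathrm{id}\otimes\theta_e)(\Delta_e)=I_m .
$$
The term for $e$ has rank at most $p\delta_e$. Therefore
$$
\sum_e\delta_e\ge m/p. \tag{2}
$$

*Step 3: the state dimensions along a path.* Fix $e$, and let $\bar n_e$ be the average of $n_\sigma$ over its interior segments. Put $U=I_m\otimes u_e$, $W=I_m\otimes w_e^T$ and $F_\sigma=I_m\otimes f_\sigma$. Then (1) becomes
$$
Z_\sigma=\begin{bmatrix}I&F_\sigma\end{bmatrix}
\begin{bmatrix}\Delta_e&U\\W&0\end{bmatrix}
\begin{bmatrix}I\\F_\sigma^T\end{bmatrix}.
$$
Since $U$ and $W$ have rank $m$, the middle matrix has rank $2m+\delta_e$.

Let $Y$ be the column space of $[\Delta_e\ \ U]$. The column space of the middle matrix lies in $Y\oplus\mathbb F_p^m$, so the left factor lowers the rank by at most $\dim(Y\cap\operatorname{im}F_\sigma)$. The spaces $\operatorname{im}F_\sigma$ are independent. Summed over $\sigma$, these losses are therefore at most $\dim Y\le\operatorname{rank}\Delta_e+m$. The same bound holds for the right factor, using row spaces.

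Moreover, (1) gives $\operatorname{rank}\Delta_e\le n_\sigma+2m$ for every interior $\sigma$, so $\operatorname{rank}\Delta_e\le\bar n_e+2m$. Hence
$$
(N-1)\bar n_e\ge(N-1)(2m+\delta_e)-2(\bar n_e+3m),
$$
that is,
$$
\bar n_e\ge2m+\frac{(N-1)\delta_e-10m}{N+1}. \tag{3}
$$

For (a), take $m=1$. By (2), some $\delta_e\ge1$. For $N\ge12$, (3) then gives $\bar n_e>2$.

For (b), sum (3) over the $q$ paths and use (2). The average dimension over all $q(N+1)$ segments is at least
$$
\frac{N-1}{N+1}\left(2+\frac{(N-1)/(pq)-10}{N+1}\right)m .
$$
The coefficient of $m$ is independent of $m$, and tends to $2+1/(pq)$ as $N\to\infty$. ∎

**Corollary (minimal ⇏ observable or controllable).** For every prime $p$ and every $N\ge12$, the code $\mathcal D_N$ has a minimal group realization on $\mathcal T_N$ that is neither observable nor controllable.

*Proof:* Among its group realizations with at most $p^2$ states on each edge, choose one that minimizes the product of the state space sizes. This realization is minimal. By part (a) it is not linearizable, so the lemma of Section 2.1 shows that it has neither property. ∎

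By the same lemma, part (b) holds for all observable or controllable group realizations, with $\log_p|\mathcal S_\sigma|$ in place of dimension. Requiring either property can thus multiply the largest state space size by a factor exponential in $m$.

## 6 Conclusion

The class of group realizations can be strictly more efficient than the class of linear realizations, even for a binary linear code. With $\mathbb Z_4$ states this happens on the torus and never in the plane. The gain in our examples comes from a system of redundant checks that does not lift modulo $p^2$, and the planar lifting theorem excludes every such system.

For planar graphs, our result is exact only when the state groups have no element of order $p^3$. It replaces a factor $\mathbb Z_{p^3}$ by four dimensions, and we have not determined whether three always suffice. We also do not know precisely which nonplanar graphs permit a gain, or whether the ratio between linear and group state dimensions can be unbounded.
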